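# The Optimal Decay Rate of Tsallis Entropy for Linearized Potentials via a Sharp Bakry–Émery–Holley–Stroock Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for noisy training of neural networks are usually obtained by combining the Bakry–Émery and Holley–Stroock criteria. Akiyama used them to derive the rate $2\lambda\tau^{-1}e^{-2M/\tau}$ for Csiszár type of Tsallis entropy and a linearized potential. Here $\lambda$ is the weight decay, $\tau$ is the temperature, and $M$ bounds the loss. We show that the optimal rate is $2\lambda\tau^{-1}\kappa(M/\tau)$, where $\kappa(m)$ solves an explicit scalar equation and $e^m\kappa(m)\to2.088\ldots$ as $m\to\infty$. The proof determines the best constant in the combined criterion. Among all perturbations of oscillation $m$ of a strongly log-concave measure, in any dimension, a Gaussian with a slab-shaped barrier has the smallest spectral gap. For $m\ge4$ it is also the worst case for the logarithmic Sobolev inequality, and the two constants coincide. Whether they coincide for $m<4$ is left open.

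**AMS Subject Classifications.** 39B62, 35Q84, 49K15, 82C32.

## 1 Introduction

### 1.1 Problem Backgrounds and Settings

Noisy gradient descent for a wide neural network can be described by a Fokker–Planck equation for the law of the parameters [MMN]. Chizat [Chi] and Nitanda, Wu and Suzuki [NWS] proved its exponential convergence under a logarithmic Sobolev inequality. To treat entropies other than Shannon's, Akiyama [Ak] introduced a potential that does not depend on this law.

**Definition 1.1** (Linearized potential). For $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$ and an activator $\sigma$, let $h_x(z)=x_0\sigma(x'\cdot z)$. Given a loss $\ell$, a data distribution $\mathcal D$ and $\lambda,\tau>0$, put
$$V_\lambda(x)=\mathbb E_{(Z,Y)\sim\mathcal D}[\ell(h_x(Z),Y)]+\frac\lambda2|x|^2 .$$
Let $\gamma$ be the probability measure proportional to $e^{-V_\lambda/\tau}dx$. For $\mu=w\gamma$, the target functional is $\mathcal E_\varphi(\mu)=\int\varphi(w)\,d\gamma$.

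Shannon and Tsallis entropies correspond to
$$\varphi_1(w)=\tau(w\ln w-w+1),\qquad \varphi_q(w)=\frac{\tau}{q-1}\big(w^q-1-q(w-1)\big).$$
The measure $\gamma$ is not normalized in [Ak]. For $\varphi_q$, normalizing it only multiplies $\mathcal E_\varphi-\min\mathcal E_\varphi$ by a constant.

Suppose that the generalization error takes values in $[0,M]$, and let $\mu_t=w_t\gamma$ evolve by
$$\partial_tw=\triangle w-\tau^{-1}\nabla V_\lambda\cdot\nabla w. \tag{1.1}$$
The main estimate of [Ak] is
$$\mathcal E_\varphi(\mu_t)\le e^{-\Lambda t}\mathcal E_\varphi(\mu_0) \tag{1.2}$$
with $\Lambda=2\lambda\tau^{-1}e^{-2M/\tau}$. Its proof has two ingredients.

- By the Bakry–Émery criterion [BE], a measure $e^{-V_0}dx$ with $\nabla^2V_0\succeq\rho I_d$ has the rate $2\rho$. The criterion applies when $1/\varphi''$ is concave [Cha], which for $\varphi_q$ means $1\le q\le2$.
- By the Holley–Stroock criterion [HS], adding to $V_0$ a function of oscillation $m$ reduces the rate by at most the factor $e^{-m}$.

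Since the loss is non-negative, these criteria in fact give $\Lambda=2\lambda\tau^{-1}e^{-M/\tau}$. To our knowledge, $e^{-m}$ is still the best available factor when only the oscillation is known; see [DL], [CG] and the recent survey [Po]. Menz and Schlichting [MS] found low temperature asymptotics of the constants for a fixed Morse potential, which do not identify the worst potential at a given temperature.

The closest earlier result concerns the Poincaré inequality on the circle. Piccinini and Spagnolo [PS] proved that the optimal factor there is $(\frac4\pi\arctan e^{-m/2})^2$, and that it is attained by a two-valued weight. Ricciardi [Ri] extended this result. We know of no corresponding result for the Gaussian measure or for the logarithmic Sobolev inequality.

In this paper we look for the largest $\Lambda$ in (1.2). There are two difficulties. First, the perturbation has no regularity, so no curvature bound is available for the perturbed measure. Second, the problem is nonlinear for $q<2$, and an asymmetric potential could be worse than a symmetric one. Indeed, for a double well with unequal depths, the logarithmic Sobolev and Poincaré constants differ by a factor that is unbounded as $\tau\to0$ [MS].

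Several of our tools are classical. We pass to one dimension by Gaussian rearrangement [Eh, BL], and relax the weight by arithmetic and harmonic means as in optimal design [MT]. We also use Rothaus's idea [Ro] that a logarithmic Sobolev constant below the spectral gap has a non-constant extremal. The main new step is to exclude such an extremal when the weight is optimized as well. We prove that its weight has a single barrier. We then compare the fluxes at the levels $f=e^{y}$ and $f=e^{-y}$ of the extremal $f$, and the comparison contradicts its normalization.

Our contributions are the following.

- We find the optimal factor $\kappa(m)$ in the combined criterion, for the Poincaré inequality when $m>0$ and for the logarithmic Sobolev inequality when $m\ge4$.
- We prove (1.2) with $\Lambda=2\lambda\tau^{-1}\kappa(M/\tau)$ for all $1\le q\le2$ when $\tau\le M/4$.
- At every temperature, we construct linearized potentials that exclude any larger rate, even if an arbitrary prefactor is allowed.

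The table shows the cases in which the optimal rate is determined.

| Prefactor in (1.2) | $q=2$ | $1\le q<2$, $\tau\le M/4$ | $1\le q<2$, $\tau>M/4$ |
|---|---|---|---|
| equal to one | this paper | this paper | open |
| depending on the initial datum | this paper | this paper | this paper |

Section 1.2 fixes the notation, and Section 2 states the results. Section 3 treats the linear problem and the reduction to one dimension. Section 4 proves the theorems. Two elementary lemmas are proved in Appendix A.

### 1.2 Notations

Let $\omega(x)=(2\pi)^{-1/2}e^{-x^2/2}$, and let $\Phi$ be its distribution function. We identify densities on $\mathbb R$ with measures, and write $y^+=\max\{y,0\}$.

Put $D(y)=y^2\ln y-(y^2-1)/2$ for $y\ge0$. Since $D(1)=0$, $D'=2y\ln y$ and $D''=2+2\ln y$,
$$0\le D(y)\le(1+(\ln y)^+)(y-1)^2. \tag{1.3}$$
For a finite measure $\nu$, the variance and the entropy are
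$$\operatorname{Var}_\nu f=\inf_{c\in\mathbb R}\int(f-c)^2d\nu,\qquad \operatorname{Ent}_\nu f^2=2\inf_{c>0}\int c^2D(|f|/c)\,d\nu. \tag{1.4}$$
The second infimum is attained when $c^2$ is the $\nu$-average of $f^2$.

**Relaxed weights.** Given $K>1$ and a measurable function $\chi$ with values in $[0,1]$, write
$$a=a_\chi=1+(K-1)\chi,\qquad b=b_\chi=1-(1-K^{-1})\chi .$$
Then $1/a\le b\le1$, and $ab=1$ where $\chi\in\{0,1\}$. For functions on an interval, we put $E_\chi(f)=\int f'^2b^{-1}\omega\,dx$. Functions with $E_\chi(f)<\infty$ are understood to be locally absolutely continuous.

## 2 Preliminaries and Main Theorem

**Assumption 2.1.**

- **(L)** The functions $\ell$ and $\sigma$ are $C^2$, and $\mathcal D$ is a finite measure with bounded support. For all $x$, we have $0\le\mathbb E_{\mathcal D}[\ell(h_x(Z),Y)]\le M$.
- **(P)** The function $\varphi\in C([0,\infty))\cap C^2((0,\infty))$ is convex and non-negative, with $\varphi(1)=0$ and $\varphi''(1)>0$.
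- **(I)** The initial datum $w_0\in H^1(\gamma)\cap L^\infty(\gamma)$ is non-negative, and $\int w_0\,d\gamma=1$.

We solve (1.1) by the symmetric Markov semigroup of the Dirichlet form $\int|\nabla w|^2d\gamma$.

The optimal rate is expressed by two special functions. For $0\le\kappa<1$, let
$$F_\kappa(x)=x+\sum_{j\ge1}\frac{(1-\kappa)(3-\kappa)\cdots(2j-1-\kappa)}{(2j+1)!}x^{2j+1},$$
which is an odd solution of Hermite's equation $F''-xF'+\kappa F=0$. Put
$$T_\kappa=\frac{F_\kappa}{F_\kappa'},\qquad H_\kappa(x)=x+\frac{\int_0^\infty y^{1-\kappa}e^{-xy-y^2/2}dy}{\int_0^\infty y^{-\kappa}e^{-xy-y^2/2}dy},\qquad \mathcal A(\kappa)=\min_{x>0}\frac{H_\kappa(x)}{T_\kappa(x)} .$$
We also need the Muckenhoupt constant [Mu] of the Gaussian half-line,
$$B=\max_{x>0}\int_0^xe^{y^2/2}dy\int_x^\infty e^{-y^2/2}dy=0.4788\ldots$$

**Proposition 2.2.** For each $m>0$, the equation
$$\mathcal A(\kappa)=\kappa e^m \tag{2.1}$$
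has exactly one solution $\kappa(m)\in(0,1)$. For this solution, the minimum defining $\mathcal A$ is attained at a single point $s(m)$. Moreover,
$$1<e^m\kappa(m)\le B^{-1},\qquad \lim_{m\to\infty}e^m\kappa(m)=B^{-1}.$$

The proof is given in Section 3.

**Theorem 2.3** (Sharp Bakry–Émery–Holley–Stroock criterion). Let $d\ge1$ and $\rho,m>0$. Suppose that $V_0\in C^2(\mathbb R^d)$ satisfies $\nabla^2V_0\succeq\rho I_d$, and that $\psi$ is measurable with $\sup\psi-\inf\psi\le m$. Let $\nu_\psi$ be the probability measure proportional to $e^{-V_0-\psi}dx$. Then every $f\in H^1(\nu_\psi)$ satisfies
$$\rho\,\kappa(m)\operatorname{Var}_{\nu_\psi}f\le\int|\nabla f|^2d\nu_\psi . \tag{2.2}$$
If $m\ge4$, it also satisfies
$$\rho\,\kappa(m)\operatorname{Ent}_{\nu_\psi}f^2\le2\int|\nabla f|^2d\nu_\psi . \tag{2.3}$$
In every dimension, both constants are optimal for $V_0=\rho|x|^2/2$ and $\psi=m\mathbf 1_{\{\sqrt\rho\,|x_0|<s(m)\}}$, where $x_0$ is the first coordinate.

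**Theorem 2.4** (Main Theorem). Let $\lambda,\tau,M>0$ and
$$\Lambda_*=2\lambda\tau^{-1}\kappa(M/\tau).$$

1. Assume (L) and (I). If $q=2$, or if $1\le q<2$ and $\tau\le M/4$, then
$$\mathcal E_{\varphi_q}(\mu_t)\le e^{-\Lambda_*t}\mathcal E_{\varphi_q}(\mu_0)\qquad(t\ge0).$$
2. Assume (L), (P) and (I). At every temperature, $\mathcal E_\varphi(\mu_t)\le Ce^{-\Lambda_*t}$, where $C$ depends only on $\varphi$ and $\|w_0\|_{L^\infty}$.
3. Let $\Lambda>\Lambda_*$ and $d\ge2$, and let $\sigma\in C^2(\mathbb R)$ satisfy $\sigma(0)\ne0$. There are a smooth bounded loss, a data distribution and an initial datum satisfying (L) and (I) such that, for every $\varphi$ satisfying (P),
$$\lim_{t\to\infty}e^{\Lambda t}\mathcal E_\varphi(\mu_t)=\infty .$$

We do not know whether (2.3) holds for $m<4$. In that range, our results and [HS] only place the optimal factor between $\max\{e^{-m},\kappa(4)\}$ and $\kappa(m)$.

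## 3 Some Auxiliary Lemmas

**Lemma 3.1** (Properties of $T$ and $H$). Let $0<\kappa<1$, $T=T_\kappa$ and $H=H_\kappa$.

(a) We have $T'=1-xT+\kappa T^2$ and $H'=\kappa+H(H-x)$. The quotient $x/T(x)$ increases from $1$ to $\infty$ on $(0,\infty)$, and $H(x)>x$ on $\mathbb R$.

(b) The set $\{H>0\}$ is a half-line containing $[0,\infty)$. On it, $H'>0$ and $H''>0$.

(c) The quotient $H/T$ has a unique minimum point $s>0$. The number $\alpha=H(s)$ satisfies $\alpha>s$, $T(s)=1/\alpha$ and $\mathcal A(\kappa)=\alpha^2>1$.

(d) The map $T:[0,s]\to[0,1/\alpha]$ is an increasing diffeomorphism. The function $R$ defined by $R(T(x))=x-\kappa T(x)$ increases from $0$ to $s-\kappa/\alpha$, and
$$R(z)\le\alpha sz,\qquad zR(z)<1,\qquad (1-zR)R'=1-\kappa+\kappa zR. \tag{3.1}$$

*Proof.* (a) The equation for $T$ follows from Hermite's equation. The quotient $xF_\kappa'/F_\kappa$ increases from $1$ to $\infty$ because all odd Taylor coefficients of $F_\kappa$ are positive.

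Let $I_j=\int_0^\infty y^{j-\kappa}e^{-xy-y^2/2}dy$. Integration by parts gives $(1-\kappa)I_0=xI_1+I_2$. Hence $Q=I_1/I_0>0$ satisfies
$$Q'=Q^2-I_2/I_0=Q^2+xQ-(1-\kappa).$$
This is the equation for $H=x+Q$. The Cauchy–Schwarz inequality gives $Q'<0$, so we also have $H'<1$.

(b) At a zero of $H$ we have $H'=\kappa>0$, so $\{H>0\}$ is a half-line. On it, $\kappa<H'<1$ and $2H-x>0$. Differentiation gives
$$H''=(2H-x)H'-H,\qquad H'''=(2H-x)H''-2H'(1-H').$$
If $H''\le0$ at some point of this half-line, then $H''$ is negative and decreasing afterwards. This contradicts $H'>0$. (For $\kappa=0$, the convexity is Sampford's inequality [Sa].)

(c) By (a), $H/T>1$, and $H/T\to\infty$ at $0$ and at $\infty$. Furthermore,
$$\Big(\ln\frac HT\Big)'=(H-\kappa T)\Big(1-\frac1{HT}\Big).$$
Thus $HT=1$ and $H^2=\mathcal A(\kappa)$ at a minimum point. This point is unique because $H$ is increasing.

(d) On $[0,s]$ we have $T\le H/\alpha^2\le1/\alpha$. Hence $T'\ge1-s/\alpha>0$. With $z=T(x)$, we have $T'=1-zR$ and $0\le R\le x\le sz/T(s)$. Differentiating the definition of $R$ gives the last identity in (3.1), and hence $R'>0$. ∎

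From now on we write
$$K=\alpha^2/\kappa,\qquad \beta=\kappa/\alpha=\alpha/K .$$

**Lemma 3.2** (Sharp Hardy inequality). For every $\chi$ and every $g$ on $\mathbb R$ with $E_\chi(g)<\infty$,
$$\kappa\int_{\pm x>0}(g-g(0))^2a\omega\,dx\le\int_{\pm x>0}g'^2b^{-1}\omega\,dx .$$
In particular, $\kappa\operatorname{Var}_{a\omega}g\le E_\chi(g)$. Equality holds for $\chi=\mathbf 1_{\{|x|\ge s\}}$ and an odd, non-constant Lipschitz function $g_*$.

*Proof.* By symmetry we consider $x>0$, and we may assume $g(0)=0$. Let $\Theta=T$ on $[0,s]$ and $\Theta=H/\alpha^2$ on $[s,\infty)$. This function is continuous. On the first interval, $\alpha\Theta\le1$ and $\Theta'+x\Theta=1+\kappa\Theta^2$. On the second, $\alpha\Theta\ge1$ and $\Theta'+x\Theta=K^{-1}+\kappa K\Theta^2$.

The quantity $b+\kappa a\Theta^2$ is affine in $\chi$, with slope $(1-K^{-1})(\alpha^2\Theta^2-1)$. Therefore $\Theta'+x\Theta\ge b+\kappa a\Theta^2$, with equality for $\chi=\mathbf 1_{\{x\ge s\}}$. It follows that
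$$\Big(\frac{g^2\omega}\Theta\Big)'\le\Big[\frac{g'^2}b-\kappa ag^2-\frac1b\Big(g'-\frac{bg}\Theta\Big)^2\Big]\omega .$$
The function $g^2\omega/\Theta$ is non-negative. It tends to zero at $0$, because $g(x)^2\le x\int_0^xg'^2$. Integration proves the inequality.

For equality, take $g_*=F_\kappa$ on $[0,s]$, and continue it by $g_*'/g_*=b/\Theta=\kappa/H$. Since $\kappa/H\le\kappa/x$, the function $g_*$ is Lipschitz and the boundary term at infinity vanishes. Its odd extension has mean zero for the even measure $a\omega$. ∎

*Proof of Proposition 2.2.* Lemma 3.1(a) also holds for $\kappa=0$. It shows that $H_\kappa/T_\kappa\to\infty$ at $0$ and at $\infty$, locally uniformly in $\kappa\in[0,1)$. Hence $\mathcal A$ is continuous on $[0,1)$. We have $\mathcal A(0)=1/B$, since
$$T_0=e^{-x^2/2}\int_0^xe^{y^2/2}dy,\qquad H_0=e^{-x^2/2}\Big/\int_x^\infty e^{-y^2/2}dy .$$
The identity $(1-\kappa)I_0=xI_1+I_2$ gives $H_\kappa(1)\le2-\kappa$. Also $T_\kappa(1)\to1$ as $\kappa\to1$. Thus $\mathcal A(\kappa)/\kappa$ tends to $\infty$ as $\kappa\to0$ and to $1$ as $\kappa\to1$, and (2.1) has a solution.

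Any solution has $K=e^m$. By Lemma 3.2 it equals $\min_{\chi,g}E_\chi(g)/\operatorname{Var}_{a\omega}g$, so it is unique.

For $c>0$, apply Lemma 3.2 on $x>0$ with $\chi=\mathbf 1_{\{x>c\}}$ and $g(x)=\int_0^{\min\{x,c\}}e^{y^2/2}dy$. This gives $\kappa K\,g(c)\int_c^\infty e^{-y^2/2}dy\le1$. Hence $1<\alpha^2=e^m\kappa\le1/B$. In particular $\kappa(m)\to0$ as $m\to\infty$, and $e^m\kappa(m)\to\mathcal A(0)$. ∎

In the rest of the paper, $\kappa=\kappa(m)$ and $K=e^m$.

**Lemma 3.3** (Bounds for the parameters). If $m\ge4$, then
$$\alpha<1.446,\qquad\beta<0.027,\qquad\kappa<0.04,\qquad s<0.96 .$$

*Proof.* Taylor expansion gives $\int_0^{0.9}e^{y^2/2}dy>1.0378$ and $\int_{0.9}^\infty e^{-y^2/2}dy>0.4613$. Hence $B>0.4787$ and $\alpha\le B^{-1/2}<1.446$. Since $K>54$, we get $\beta<0.027$ and $\kappa=\alpha\beta<0.04$.

We have $H'(s)=\alpha(\alpha+\beta-s)$, so $H''(s)>0$ reads $(2\alpha-s)(\alpha+\beta-s)>1$. Both factors are positive. If $s\ge0.96$, their product is at most $1.932\cdot0.513<1$. ∎

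The next lemma uses two published results. Let $\nu\propto e^{-V_0}dx$ be a probability measure with $\nabla^2V_0\succeq I_d$. The isoperimetric inequality of Bakry and Ledoux [BL] states that the $r$-neighborhood $A_r$ of a Borel set $A$ satisfies
$$\nu(A_r)\ge\Phi(\Phi^{-1}(\nu(A))+r). \tag{3.2}$$
Together with the coarea inequality [BH], it gives, for bounded $g\in C^1$ with bounded gradient,
$$\int|\nabla g|\,d\nu\ge\int_{\mathbb R}\omega\circ\Phi^{-1}\big(\nu(g>y)\big)\,dy. \tag{3.3}$$

**Lemma 3.4** (Reduction to one dimension). Let $\nu$ be as above, and let $W:\mathbb R^d\to[1,K]$ be measurable. Let $f\in C^1(\mathbb R^d)$ be bounded with bounded gradient. There are a bounded non-decreasing Lipschitz function $f^*$ on $\mathbb R$ and a function $\chi$ such that the image of $a_\chi\omega$ under $f^*$ equals the image of $W\nu$ under $f$, and
$$E_\chi(f^*)\le\int|\nabla f|^2W\,d\nu .$$

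*Proof.* Put $f^*(x)=\inf\{y:\nu(f\le y)\ge\Phi(x)\}$. Its law under $\omega$ is the law of $f$ under $\nu$, and it is Lipschitz by (3.2). Write $W=a_{\chi_0}$ and $\mathbb E_\nu[\chi_0\mid f]=\bar\chi(f)$, and set $\chi=\bar\chi(f^*)$. Since $a_\chi$ is affine in $\chi$, the two image measures agree.

Let $p\ge0$ be continuous, and apply (3.3) to the composition of a primitive of $p$ with $f$. For monotone functions on the Gaussian line, (3.3) is an equality. Therefore
$$\int p(f)|\nabla f|\,d\nu\ge\int p(f^*)f^{*\prime}\omega\,dx .$$
This compares two finite measures on $\mathbb R$, so it holds for all Borel $p\ge0$.

The function $f^*$ is injective outside its intervals of constancy. We may thus choose a bounded Borel $p\ge0$ with $p(f^*)=f^{*\prime}/b_\chi$ a.e. Since $1/W\le b_{\chi_0}$,
$$\int|\nabla f|^2W\,d\nu\ge\int\big(2p(f)|\nabla f|-p(f)^2b_{\chi_0}\big)d\nu\ge\int\big(2p(f^*)f^{*\prime}-p(f^*)^2b_\chi\big)\omega\,dx=E_\chi(f^*).\qquad∎$$

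The nonlinearity of the entropy is described by the functions
$$G(u)=\operatorname{sgn}(u)\sqrt{u-\tfrac12+\tfrac12e^{-2u}},\qquad n=\frac uG,\qquad N=G',\qquad\theta=\frac{un'}n .$$
Note that $D(e^u)=e^{2u}G(u)^2$. We also put
$$\Gamma(u)=\ln D(e^u),\qquad \xi(u)=\alpha n(u)-\frac{\alpha-s}{n(u)}+\beta G(u).$$
The following two lemmas are proved in Appendix A.

**Lemma 3.5** (Properties of $G$ and $n$).

(a) The functions $G$ and $n$ are smooth on $\mathbb R$, with $n>0$, $n'>0$ and $n(0)=1$. Moreover,
$$N=n-G>0,\qquad nN=1-\theta,\qquad G(N+N')=\theta .$$

(b) For $u>0$, we have $0<\theta\le u/(2u+1)$ and $n^2\le1+u$.

(c) For $0\le y<3$, we have $n(y)\le1+y/3$ and $n(-y)\ge1-y/3$.

**Lemma 3.6** (Two-point inequality). If $m\ge4$ and $0<y\le u\le4$, then
$$\xi(u)^2-\big(\xi(-y)^+\big)^2\le\Gamma(u)-\Gamma(-y).$$

## 4 Proof of the Main Theorem

For $L\ge0$, we work on $(-\infty,L]$ and define
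$$k(L)=\inf\frac{2E_\chi(f)}{\operatorname{Ent}_{a\omega}f^2}.$$
The infimum runs over all $\chi$ and all non-constant, non-decreasing $f\ge0$ with $E_\chi(f)<\infty$.

**Proposition 4.1.** If $m\ge4$, then $k(L)\ge\kappa$ for every $L\ge0$.

In Sections 4.1–4.3 we assume that this fails and derive a contradiction.

### 4.1 Existence of an Extremal Pair

**Choice of $L$.** Take $c=f(0)$ in (1.4). Then (1.3) and Lemma 3.2 give $k(0)\ge\kappa$.

The function $k$ is continuous. Indeed, consider the map that fixes $(-\infty,-1]$ and sends $[-1,L]$ affinely onto $[-1,L']$. It changes the energy and, by (1.4), the entropy by factors that tend to one as $L'\to L$, uniformly in $(f,\chi)$. We can therefore fix $L\ge0$ with
$$k(L)=\kappa .$$

**Compactness.** Let $(f_j,\chi_j)$ be a minimizing sequence with $f_j(L)=1$. The entropies are bounded, and hence so are the numbers $\varepsilon_j=(\int f_j'^2\omega)^{1/2}$.

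Extend $g_j=(f_j-1)/\varepsilon_j$ by zero to $\mathbb R$. These functions are bounded in $H^1(\omega)$, which is compactly embedded in $L^2(\omega)$. Along a subsequence, $\varepsilon_j\to\varepsilon$, $\chi_j\to\chi$ weakly-$*$, and $g_j\to g$ weakly in $H^1(\omega)$ and strongly in $L^2(\omega)$. The formula
$$E_\chi(g)=\sup_{p\in L^2(\omega)}\int(2pg'-p^2b_\chi)\omega\,dx$$
shows that $E_\chi(g)\le\liminf E_{\chi_j}(g_j)$.

Suppose that $\varepsilon=0$. Use the constants $1+\varepsilon_jc$ in (1.4), apply (1.3), and minimize over $c\in\mathbb R$ after passing to the limit. Since $E_{\chi_j}(g_j)\ge1$, we obtain, on $(-\infty,L]$,
$$\max\{1,E_\chi(g)\}\le\liminf E_{\chi_j}(g_j)\le\kappa\operatorname{Var}_{a\omega}g .$$
Thus $g\le0$ is non-constant and has negative mean. Extending $g$ and $\chi$ by zero to $\mathbb R$ preserves the energy and strictly increases the variance. This contradicts Lemma 3.2.

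Hence $\varepsilon>0$. The entropies converge to that of $f=1+\varepsilon g$, and the limit is at least $2\varepsilon^2/\kappa$. So $(f,\chi)$ is a minimizer. We rescale $f$ so that
$$\int_{-\infty}^L(f^2-1)a\omega\,dx=0. \tag{4.1}$$
At such a pair, $\operatorname{Ent}_{a\omega}f^2$ and $2\int D(f)a\omega$ have the same first variations in $f$ and in $\chi$.

**Variation of $f$.** Define the flux
$$P(x)=\kappa\int_x^L af\ln f\;\omega\,dy .$$
Let $\phi\ge0$ be non-decreasing with finite energy. Varying $f$ in the direction $\phi$ and integrating by parts, we get
$$\int\phi'\Big(\frac{\omega f'}b-P\Big)dx-\phi(-\infty)P(-\infty)\ge0 .$$
So $\omega f'/b\ge P$ a.e. and $P(-\infty)\le0$. By homogeneity, equality holds for $\phi=f$. Consequently $\omega f'/b=\max\{P,0\}$ a.e., and $f(-\infty)P(-\infty)=0$.

If $P(-\infty)<0$, then $f$ vanishes on the maximal initial interval where $P<0$. There $P$ is constant, which is incompatible with $P(L)=0$. Thus $P(-\infty)=0$.

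If $f$ had a last zero, then $f'\le Cf|\ln f|$ just to its right, and $\ln|\ln f|$ would stay bounded there. This is impossible, so $f>0$.

By (4.1), $f$ takes values on both sides of $1$. The flux increases strictly where $f<1$ and decreases strictly where $f>1$. Hence $P>0$ on $(-\infty,L)$, and $f$ is strictly increasing.

Put $u=\ln f$ and $J=P/(f\omega)$, and let $x_*$ be the zero of $u$. Then $J>0$ on $(-\infty,L)$, $J(L)=0$, and a.e.
$$u'=bJ,\qquad J'=xJ-bJ^2-\kappa au. \tag{4.2}$$

**Variation of $\chi$.** For every competitor $\tilde\chi$,
$$\int(\tilde\chi-\chi)\big[(f'/b)^2-\alpha^2D(f)\big]\omega\,dx\ge0 .$$
In terms of $\zeta=\alpha G(u)/J$, this means that, up to null sets,
$$\chi=0\ \text{ on }\{|\zeta|<1\},\qquad\chi=1\ \text{ on }\{|\zeta|>1\}. \tag{4.3}$$
Below, $G,n,N,\theta$ are evaluated at $u(x)$ unless another argument is shown. By (4.2), $\zeta'=n(\alpha b+\beta a\zeta^2)-x\zeta$. Since $\alpha b+\beta a=\alpha+\beta$ for every value of $\chi$, the function $\zeta$ is $C^1$ and
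$$\zeta'=n\max\{\alpha+\beta\zeta^2,\ \beta+\alpha\zeta^2\}-x\zeta. \tag{4.4}$$

On an interval where $\chi\equiv0$ or $\chi\equiv1$, the function $u$ is smooth. There we put $v=u'$, $\eta=\kappa u/v$ and $r=v'/v$. By (4.2),
$$r=x-v-\eta,\qquad\eta'=\kappa-\eta r,\qquad r'=1-\kappa+r(\eta-v). \tag{4.5}$$

### 4.2 Shape of the Extremal Pair

We show that $\chi=0$ on one interval $(x_-,x_+)$ containing $x_*$, and that $\chi=1$ outside it.

**The left endpoint.** Suppose that $\zeta>-1$ near $-\infty$. Then $f'>\alpha\sqrt{D(f)}$ is bounded below by a positive constant there, which contradicts $f>0$. Hence $\zeta\le-1$ at points arbitrarily far to the left. Let $x_-<x_*$ be the last point with $\zeta=-1$.

By (4.4),
$$(\zeta+1)'=(\alpha+\beta)n+x+c(x)(\zeta+1)$$
with a locally bounded function $c$. The function $(\alpha+\beta)n+x$ is strictly increasing. Hence the derivative of $(\zeta+1)e^{-\int c}$ vanishes at most once, and can only change sign from negative to positive. This function is non-positive at points arbitrarily far to the left and zero at $x_-$. It follows that $\zeta<-1$ on $(-\infty,x_-)$.

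On the right, $\zeta\to\infty$ as $x\to L$. Let $x_+>x_*$ be the last point with $\zeta=1$. By (4.3), $\chi=1$ on $(-\infty,x_-)\cup(x_+,L)$, and $\chi=0$ on $(x_-,x_*)$. Write $u_\pm=u(x_\pm)$.

**The outer intervals.** We claim that
$$H(x-v)<\eta\ \text{ on }[x_+,L),\qquad H(v-x)\ge|\eta|\ \text{ on }(-\infty,x_-], \tag{4.6}$$
where the outer one-sided values are taken at $x_\pm$.

As $x\to L$, we have $\eta\to\infty$ and $r\to-\infty$. Since $r'>0$ at any zero of $r$, we get $r<0$ on $[x_+,L)$. Fix $x_1$ in this interval and put $v_1=v(x_1)$. For $x\ge x_1$ we have $v\le v_1$, so
$$\eta'\le\kappa+\eta\big(\eta-(x-v_1)\big).$$
The function $H(x-v_1)$ solves the corresponding equation and is finite at $L$. Since $\eta$ blows up at $L$, comparison gives $\eta(x_1)>H(x_1-v_1)$.

On the left, put $\tilde v(x)=v(-x)$ and $\tilde\eta(x)=-\eta(-x)>0$ for $x\ge-x_-$. Then
$$\tilde\eta'=\kappa+\tilde\eta(\tilde\eta-x-\tilde v),\qquad\tilde v'=-\tilde v(\tilde\eta-x-\tilde v).$$
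Fix $x_1\ge-x_-$, put $v_1=\tilde v(x_1)$, and suppose that $\delta(x)=\tilde\eta(x)-H(x+v_1)$ is positive at $x_1$. While $\delta>0$, we have $\tilde\eta>x+v_1$, so $\tilde v$ stays at most $v_1$. Therefore
$$\delta'\ge\delta\big(\tilde\eta+H(x+v_1)-x-v_1\big)\ge\delta\tilde\eta .$$
Thus $\delta$ stays positive. For large $x$ we have $\tilde\eta>\delta$, so $\delta'\ge\delta^2$ and $\delta$ blows up at a finite point. This is impossible, and (4.6) is proved.

**Location of the endpoints.** The function $\Xi(h)=h-\alpha(\alpha-s)/h$ is increasing on $(0,\infty)$, and $\Xi(\alpha)=s$. By Lemma 3.1, $H(H-x)=H'-\kappa$ increases on $\{H>0\}$. Hence $z\le\Xi(H(z))$ for $z\ge s$, and $z\ge\Xi(H(z))$ for $z\le s$ with $H(z)>0$. This gives two implications:

- if $h>\alpha$ and $H(z)<h$, then $z<\Xi(h)$;
- if $0<h<\alpha$ and $H(z)\ge h$, then $z\ge\Xi(h)$.

At $x_\pm$, the outer values are $v=\beta|G|$ and $|\eta|=\alpha n$. Applying the implications to (4.6), we obtain
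$$x_+<\xi(u_+)<(\alpha+\beta)n(u_+),\qquad -x_-\ge\xi(u_-). \tag{4.7}$$

**The right inner interval.** By (4.4) and (4.7), $\zeta'(x_+)>0$. Let $(x_1,x_+)$ be the maximal interval ending at $x_+$ on which $0<\zeta<1$. There $\chi=0$ and $v=J$. Put $z=G/v=\zeta/\alpha$ and $\hat r=r/N$. By (4.5) and Lemma 3.5(a),
$$z'=N(1-z\hat r),\qquad N\hat r'=1-\kappa+\kappa(1-\theta)z\hat r-\theta\hat r/z .$$

We compare $\hat r$ with $R(z)$. At $x_+$, the inner values are $v=\alpha G$ and $\eta=\beta n$. By (4.7) and $N<1/n$,
$$r=x_+-\alpha G-\beta n<(\alpha-\beta)N-\frac{\alpha-s}n<(s-\beta)N .$$
So $\hat r<R(z)$ at $x_+$.

For $u>0$ we have $0<\theta<1/2$ and $N\le1-\theta$, and thus $N^2\le1-\frac32\theta$. At a point where $\hat r=R(z)$, (3.1) and Lemma 3.3 give
$$\begin{aligned}N\big(\hat r-R(z)\big)'&=(1-\kappa)(1-N^2)+\kappa zR\,(1-\theta-N^2)-\theta R/z\\&\ge\theta\big(\tfrac32(1-\kappa)-\alpha s\big)>0 .\end{aligned}$$
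Hence $\hat r-R(z)$ can only cross zero upward. It is negative at $x_+$, so it is negative on all of $(x_1,x_+)$.

In particular, $z\hat r<1$ and $z'>0$ on this interval. Therefore $\zeta(x_1)<1$, and maximality forces $x_1=x_*$. We have proved that $\chi=0$ on $(x_-,x_+)$, and that
$$r<N\,R(G/v)\ \text{ on }(x_*,x_+),\qquad r(x_*)\le0. \tag{4.8}$$

### 4.3 Comparison of the Two Fluxes

Put $y_+=u(L)$ and $y_-=-u(-\infty)\in(0,\infty]$. For $0\le y<y_\pm$, let $v_\pm(y)$ and $P_\pm(y)$ be the values of $v$ and $P$ at the point where $u=\pm y$. Set $P_\pm(y)=0$ for $y\ge y_\pm$. Away from the switching levels $|u_\pm|$,
$$v_\pm'=\pm r,\qquad(\ln P_\pm)'=-\frac{\kappa y}{v_\pm^2}. \tag{4.9}$$
Also $v_+(0)=v_-(0)$ and $P_+(0)=P_-(0)$.

Let $S(u)=\sinh(u)/u$. By the definition of $P$,
$$\kappa(f^2-1)a\omega=-2S(u)P'. \tag{4.10}$$
Write $S(u)=1+\int_0^{|u|}S'(y)\,dy$, and integrate (4.10) on each side of $x_*$. By Tonelli's theorem, the normalization (4.1) becomes
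$$\int_0^\infty S'P_+\,dy=\int_0^\infty S'P_-\,dy<\infty. \tag{4.11}$$
We shall contradict this by proving that $v_+<v_-$.

**Levels below both switching levels.** For $y<|u_-|$, put $z=y/v_-$. Then $z=n(-y)|\zeta|/\alpha<1/\alpha$. By (4.5),
$$v_-v_-''=1-\kappa+v_-'(\kappa z+v_-),\qquad v_-z'=1-zv_-' .$$
By (3.1), the difference $\delta=v_-'-R(z)$ satisfies
$$v_-\delta'=v_-R(z)+\big(\kappa z+v_-+zR'(z)\big)\delta .$$
We have $\delta(0)=-r(x_*)\ge0$ and $R\ge0$. Hence $\delta\ge0$, that is, $v_-'\ge R(y/v_-)$.

Extend $R$ continuously by a constant beyond $1/\alpha$. For $0<y<u_+$ we have $N(y)\le1$ and $G(y)\le y$. So (4.8) gives $v_+'<R(y/v_+)$. Since $R$ is Lipschitz, comparison and (4.9) yield
$$v_+<v_-,\quad P_+<P_-\qquad\text{for }0<y\le\min\{u_+,|u_-|\}, \tag{4.12}$$
where the inner values of $v_\pm$ are taken at the endpoint.

**Order of the switching levels.** We claim that $u_+<|u_-|$. Suppose that $u_+\ge|u_-|$. Then (4.12) gives $P(x_+)\le P_+(|u_-|)<P(x_-)$. Since $P^2=\alpha^2D(f)\omega^2$ at $x_\pm$,
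$$\Gamma(u_+)-\Gamma(u_-)<x_+^2-x_-^2 .$$
The left side is positive, because $\Gamma$ increases on $(0,\infty)$ and $D(e^y)-D(e^{-y})=2y\cosh2y-\sinh2y>0$. As $x_-<x_+$, it follows that $x_+>0$. Now (4.7) gives
$$\Gamma(u_+)-\Gamma(u_-)<\xi(u_+)^2-\big(\xi(u_-)^+\big)^2 .$$
By Lemma 3.6, we must have $u_+>4$.

On the other hand, (4.10) and (4.1) give
$$\frac{\alpha(e^{2u_+}-1)\,\omega(x_+)}{n(u_+)}=2S(u_+)P(x_+)\le\kappa\int_{x_*}^L(f^2-1)a\omega\,dx=\kappa\int_{-\infty}^{x_*}(1-f^2)a\omega\,dx\le\alpha^2 .$$
We use $0<x_+<1.473\,n(u_+)$ and $n(u_+)^2\le1+u_+$ to get
$$e^{2u_+}-1\le3.63\sqrt{1+u_+}\;e^{1.085(1+u_+)} .$$
At $u_+=4$, the left side exceeds $2900$ and the right side is below $1900$. For $u_+\ge4$, the logarithmic derivative of the left side exceeds $2$, and that of the right side is below $1.2$. So the inequality fails for all $u_+\ge4$, and the claim is proved.

**The remaining levels.** Consider $y<\min\{y_+,y_-\}$, and note that $G(y)<|G(-y)|$. If $u_+<y<|u_-|$, then $\zeta>1$ at the right point and $|\zeta|<1$ at the left point. Hence
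$$v_+<\beta G(y)<\alpha|G(-y)|<v_- .$$
At $y=|u_-|$, the outer value $v_-=\beta|G(-y)|$ is still larger than $v_+$.

Suppose that there is a first level $y>|u_-|$ with $v_+=v_-=v$. Let $\bar x_\pm$ be the points where $u=\pm y$. Put $z_\pm=\pm(\bar x_\pm-v)$ and $h=\kappa y/v$. By (4.6), $H(z_+)<h\le H(z_-)$. Lemma 3.1(b) then gives $z_+<z_-$. By (4.5) and (4.9),
$$v_+'=z_+-h<z_--h=v_-' .$$
This is impossible at a first contact of $v_+$ with $v_-$ from below.

Thus $v_+<v_-$, and hence $P_+<P_-$, on $(0,\min\{y_+,y_-\})$. Since $P_-(y)\to P(-\infty)=0$ as $y\to y_-$, this forces $y_+\le y_-$. So $P_+\le P_-$ everywhere, with strict inequality on an interval. As $S'>0$ on $(0,\infty)$, this contradicts (4.11). Proposition 4.1 is proved. ∎

### 4.4 The Sharp Criterion

We prove Theorem 2.3. By scaling, we may take $\rho=1$. By density, we may take $f\in C^1$ bounded with bounded gradient. For (2.3) we may also take $f>0$, by passing to $\sqrt{f^2+\varepsilon}$.

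The measure $\nu_\psi$ is proportional to $W\nu$ with $W=e^{\sup\psi-\psi}\in[1,K]$. Both inequalities are unchanged when the measure is multiplied by a constant. Let $(f^*,\chi)$ be given by Lemma 3.4. Then Lemma 3.2 gives (2.2). If $m\ge4$, apply Proposition 4.1 to the restriction of $(f^*,\chi)$ to $(-\infty,L]$ and let $L\to\infty$. This gives (2.3).

For the slab perturbation, $f(x)=g_*(x_0)$ attains equality in (2.2). A larger constant in (2.3) would give a larger constant in (2.2), by expansion around $f=1$. So both constants are optimal. ∎

### 4.5 Exponential Decay and Its Optimality

We prove Theorem 2.4. Apply Theorem 2.3 to $\gamma$ with $\rho=\lambda/\tau$ and $m=M/\tau$, so that $\Lambda_*=2\rho\kappa$. Inequalities (2.2) and (2.3) are equivalent to decay by the factor $e^{-2\rho\kappa t}$ of, respectively, the variance and the entropy along the semigroup [BGL, Theorems 4.2.5 and 5.2.1].

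**Proof of (1).** The cases $q=2$ and $q=1$ follow at once. Let $1<q<2$. For $y>0$, put
$$\varphi^{(y)}(w)=(w+y)\ln\frac{w+y}{1+y}-(w-1).$$
Then $\mathcal E_{\varphi^{(y)}}(\mu_t)=\operatorname{Ent}_\gamma(w_t+y)$. Since $w_t+y$ solves (1.1), this quantity decays by the factor $e^{-\Lambda_*t}$.

The function $\varphi^{(y)}$ and its derivative vanish at $1$, and its second derivative is $1/(w+y)$. The classical Stieltjes representation
$$w^{q-2}=c_q\int_0^\infty\frac{y^{q-2}}{w+y}\,dy,\qquad c_q>0,$$
therefore gives $\varphi_q=\tau qc_q\int_0^\infty\varphi^{(y)}y^{q-2}dy$. Integrating the decay estimate in $y$ proves (1).

**Proof of (2).** By (P), $\varphi(w)$ is bounded above and below by positive multiples of $(w-1)^2$ on $[0,\|w_0\|_{L^\infty}]$. The semigroup preserves this range of values. Hence there are $C_1,C_2>0$, depending only on $\varphi$ and $\|w_0\|_{L^\infty}$, such that
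$$C_1\operatorname{Var}_\gamma w_t\le\mathcal E_\varphi(\mu_t)\le C_2\operatorname{Var}_\gamma w_t. \tag{4.13}$$
The decay of the variance proves (2).

**Proof of (3).** Let $\ell_0$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\mathcal D$ be the unit mass at $Z=0$, $Y=\sigma(0)s/\sqrt\rho$. Consider the losses
$$\ell_j(y_1,y_2)=M\,\ell_0\big(j(y_2^2-y_1^2)\big),\qquad j\ge1 .$$
They satisfy (L). The generalization error is even in $x_0$, and converges boundedly to $M\mathbf 1_{\{\sqrt\rho|x_0|<s\}}$ as $j\to\infty$.

For the limiting measure, $g_*(\sqrt\rho\,x_0)$ has Rayleigh quotient $\rho\kappa<\Lambda/2$. Truncate this function symmetrically at a large height, and then take $j$ large. We obtain a bounded Lipschitz function $g$, odd in $x_0$, with
$$\Lambda':=\frac{2\int|\nabla g|^2d\gamma}{\int g^2d\gamma}<\Lambda .$$
The function $w_0=1+g/(2\|g\|_{L^\infty})$ satisfies (I). Jensen's inequality for the spectral measure of $g$ gives $\operatorname{Var}_\gamma w_t\ge e^{-\Lambda't}\operatorname{Var}_\gamma w_0$. Together with (4.13), this proves (3). ∎

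## A Appendix

### A.1 Proof of Lemma 3.5

(a) Taylor's formula gives $n(u)^{-2}=\int_0^12(1-t)e^{-2ut}dt$. Hence $n$ is smooth and positive, $n'>0$ and $n(0)=1$. So $G=u/n$ is smooth too. Next,
$$GN=\tfrac12(1-e^{-2u})=u-G^2,$$
which gives $N=n-G>0$. Differentiating $u=nG$ gives $1=\theta+nN$. Finally, $G(N+N')=Gn'=\theta$.

(b) We have $\theta>0$ because $n'>0$, and $n^2=n(N+G)=1-\theta+u$. Moreover,
$$1-\theta=\frac{u(1-e^{-2u})}{2u-1+e^{-2u}} .$$
The bound $1-\theta\ge(u+1)/(2u+1)$ is therefore equivalent to $e^{2u}\ge1+2u+2u^2$.

(c) For $u>-3$, put $p=u/3$ and $G_0=u/(1+p)$. Then
$$\tfrac12e^{-2u}\big(e^{2u}(G_0^2-G^2)\big)'=G_0G_0'+G_0^2-u=-\frac{G_0\,p^3}{(1+p)^2}\le0 .$$
Since $G_0(0)=G(0)=0$, we get $G_0^2\le G^2$ for $u\ge0$ and $G_0^2\ge G^2$ for $u\le0$. This is the assertion. ∎

### A.2 Proof of Lemma 3.6

**Reduction to numerical parameters.** Write
$$\frac{\xi(u)}{n}=s+(\alpha-s)(1-n^{-2})+\frac{\beta u}{n^2},$$
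and regard $\alpha,\beta,s$ as independent positive parameters with $s<\alpha$. Increasing $\alpha$ or $\beta$ increases $\xi(u)>0$ and decreases $\xi(-y)$. The derivative in $s$ of the left side of the asserted inequality is
$$\frac{2\xi(u)}{n(u)}-\frac{2\xi(-y)^+}{n(-y)}\ge2s-2s=0 .$$
By Lemma 3.3, it suffices to treat $\alpha=1.446$, $\beta=0.027$ and $s=0.96$. Put $c=\alpha-s=0.486$.

**Reduction to $u=y$.** For $0<u\le4$ we have $\theta\le4/9$. Put $A_1=\alpha+\beta=1.473$ and $A_2=\alpha\theta+\beta(1-\theta)$. Then $\theta A_1\le A_2<0.66$. Since $G<n$,
$$0<\xi\le A_1n-\frac cn,\qquad 0<u\xi'=\theta\Big(\alpha n+\frac cn\Big)+\beta(1-\theta)G\le A_2n+\frac{\theta c}n .$$
Hence $u\xi\xi'\le A_1A_2n^2<n^2$. On the other hand, $u\Gamma'=2n^2$. So $\Gamma-\xi^2$ is increasing on $(0,4]$, and it suffices to take $u=y$.

**The range $0<y\le1.2$.** Let $p=y/3$. The expression $\xi=\alpha n-(c-\beta u)/n$ is increasing in $n$ for $u\le4$. For $y<3$, Lemma 3.5(c) therefore gives $\xi(y)\le X(p)$ and $\xi(-y)\ge X(-p)$, where
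$$X(p)=1.446(1+p)+0.081-\frac{0.567}{1+p}.$$
For $p\le0.4$ we have $X(-p)\ge X(-0.4)=0.0036>0$. With $h=0.567/(1-p^2)\ge0.567$,
$$X(p)^2-X(-p)^2=4p(1.446+h)(1.527-h)\le4p\cdot2.013\cdot0.96<4p\cdot1.933 .$$
By Lemma 3.5(c) again,
$$\Gamma(y)-\Gamma(-y)=4y-2\ln\frac{n(y)}{n(-y)}\ge12p-2\ln\frac{1+p}{1-p}\ge4p\Big(2-\frac{p^2}{3(1-p^2)}\Big)>4p\cdot1.936 .$$
This proves the inequality in this range.

**The range $1.2\le y\le4$.** It is enough to show that $\Gamma(y)-\xi(y)^2\ge\Gamma(-y)$. We have $e^{\Gamma(u)}=(u-\frac12)e^{2u}+\frac12$, so $\Gamma(-y)$ increases in $y$ towards $-\ln2$. Also $X(0.4)=1.7004$ and $X(0.5)=1.872$.

For $1.2\le y\le1.5$, the monotonicity of $\Gamma-\xi^2$ gives
$$\Gamma(y)-\xi(y)^2\ge\Gamma(1.2)-X(0.4)^2>2.1-2.9>-0.9>\Gamma(-1.5)\ge\Gamma(-y).$$
For $1.5\le y\le4$, it gives
$$\Gamma(y)-\xi(y)^2\ge\Gamma(1.5)-X(0.5)^2>3-3.51>-\ln2>\Gamma(-y).\qquad∎$$
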